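# A sharp no free lunch threshold for the listing item task in crowdsourcing

Claude

*Autonomous unpublished manuscript*

**Keywords:** Crowdsourcing; Incentive mechanism; Listing item task; No free lunch criterion

## Abstract

In a listing item task, a worker must name all correct answers to a question without being shown any candidates. Wang and Dang gave an incentive-compatible mechanism for this task that pays nothing when every listed item is wrong, and they left its optimality open. Their mechanism, however, rewards every list that contains one correct item, however heavily it is padded. We determine how far the region of zero reward can be extended. Assume that the worker's beliefs about items are independent and coarse with threshold $\lambda<1/2$, and that a perfect list earns the maximum reward. We construct an incentive-compatible mechanism that pays nothing to a list of length $w$ with at least $(1-\theta)w+(\ln w)/(2h)+O(1)$ wrong items, where $\theta$ and $h$ are explicit functions of $\lambda$. We prove that no incentive-compatible mechanism can improve this cutoff by more than a constant number of items. Both results extend to mechanisms that guarantee partial pay for incomplete lists. Finally, if beliefs may be arbitrarily dependent and the worker can name every possible answer, we show that no cutoff exists: the least limiting reward for a padded list is the fraction $(1-2\lambda)/(1-\lambda)$ of the maximum.

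## 1. Introduction

Many crowdsourcing questions have an unknown number of correct answers and no list of options. A typical example asks for all rivers that flow through a given country. Wang and Dang [1] called such a question a *listing item task*. The requester hides gold standard questions among the others and pays according to three counts on those questions: the number $N_w$ of listed items, the number $N_c$ of correct listed items, and the number $N_g$ of correct answers that exist. The reward in [1] is

$$\alpha\,\frac{\lambda N_c/N_w+(1-\lambda)N_c}{\lambda+(1-\lambda)N_g},\tag{1}$$

where $\alpha$ is the maximum reward and $\lambda$ is a lower bound on the worker's nonzero confidences. The main theorem of [1, Theorem 3] states that (1) is incentive-compatible and pays nothing when all listed items are wrong. The second property is the *no free lunch criterion*. Optimality among all incentive-compatible mechanisms is posed there as an open problem.

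We study optimality in terms of the purpose of that criterion, which is to deny rewards to spammers. In this respect the existing mechanisms are insufficient for two reasons.

1) The reward (1) is positive as soon as $N_c\ge1$. A worker who pastes a whole gazetteer has $N_c=N_g$, and when $N_g\ge 1$ she earns at least $(1-\lambda)\alpha$, however low her precision is.

2) The optimal mechanisms known for choice tasks do not settle the question. The approval mechanism of Shah, Zhou and Peres [2] needs exactly one correct option per question, and it pays a positive amount for selecting every option. The double-or-nothing mechanism of Shah and Zhou [3] pays nothing after one error, but it loses incentive compatibility when it is normalized by the unknown number $N_g$ (Section 6).

We therefore ask how many wrong items an incentive-compatible mechanism is forced to tolerate. The contributions of this paper are as follows.

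- For independent coarse beliefs, we give an incentive-compatible mechanism that pays nothing to long lists whose precision is below, and bounded away from, an explicit threshold $\theta>\lambda$ (Theorem 2). Suppose that $\lambda=0.3$, the value used in [1], and that the only pay guarantee is the full reward for a perfect list. Then $\theta\approx0.71$, whereas the corresponding threshold of (1) is $0$.
- We prove a matching impossibility result for all mechanisms with the same maximum reward and the same guarantee for error-free lists (Theorem 1). The two bounds agree in the linear term and in the logarithmic term, so they differ by a number of items that does not grow with the list.
- We show that independence cannot be dropped. For arbitrarily dependent beliefs over answers that the worker can name, and $\lambda<1/2$, we find the least limiting reward for a padded list and a mechanism that attains it (Theorem 3).

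Section 2 gives the background. Section 3 describes the model, the impossibility result and the mechanism. Section 4 proves the main theorem, and Section 5 treats dependent beliefs. Section 6 reviews related work, and Section 7 concludes.

## 2. Background

### 2.1. Incentive mechanism

A *mechanism* assigns a reward in $[0,\alpha]$ to each outcome, where $\alpha>0$. An outcome consists of the gold standard questions, the lists submitted for them and their correct answers. We write $x=N_w-N_c$ for the number of wrong items and $y=N_g-N_c$ for the number of missed answers. All counts are totals over the gold standard questions. The first two criteria below are those of [1–3].

**Definition 1. Incentive Compatibility.** A mechanism is incentive-compatible if, for every admissible belief, the unique response that maximizes the worker's expected reward is to list exactly the items in which she has positive confidence.

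**Definition 2. No Free Lunch Criterion.** A mechanism satisfies this criterion if it pays zero whenever $N_w\ge1$ and $N_c=0$.

A comparison of mechanisms also needs a statement of what good work earns.

**Definition 3. Leniency.** Let $0\le b<1$. A mechanism is *$b$-lenient* if it pays at least $\alpha b^{y}$ whenever $N_c\ge1$ and $x=0$. Here $0^0=1$.

Thus $0$-leniency says only that a perfect nonempty list earns $\alpha$. A larger $b$ protects a worker who makes no errors but misses some answers. The mechanism (1) is $b$-lenient for $b=1/(2-\lambda)$, because for $x=0$ and $N_c\ge1$ it pays at least $\alpha/(1+(1-\lambda)y)\ge\alpha(2-\lambda)^{-y}$.

### 2.2. Coarse belief assumption

As in [1,2], we fix $\lambda\in(0,1)$ and assume that the worker's confidence in each item lies in $\{0\}\cup(\lambda,1]$. Without an assumption of this kind, the items of positive confidence cannot be elicited [1, Theorem 1].

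## 3. Method description

### 3.1. Listing item task

There are $N$ questions. A uniformly random set of $G$ of them, $1\le G\le N$, is the gold standard. A question may have any finite number of correct answers, including none. An *item* is a question together with a name, and the worker submits a finite set of items.

The worker believes that item $i$ is correct with probability $p_i\in\{0\}\cup(\lambda,1]$, and finitely many $p_i$ are nonzero. Except in Section 5, these events are independent, as in [1, Eq. (4)].

We also allow her to believe that there are finitely many further correct answers which she cannot name. Their numbers are independent of the correctness of the items. When $b=0$, we assume that she gives positive probability to there being no such answers.

A correct item counts toward $N_g$ whether or not it is listed. Hence $N_g$ is random from the worker's point of view, and we treat it so. The proof in [1] treats $N_g$ as a constant; Remark 2 covers that convention as well.

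### 3.2. Incentive mechanism for the listing item task

Fix $b\in[0,1)$ and put

$$\mu=1-\lambda,\qquad \tau=1-\lambda+\lambda b .$$

We assume $\tau>\lambda$, which holds for every $b$ when $\lambda<1/2$. Remark 1 treats the remaining case. Let $\theta$ be the root in $(\lambda,1)$ of

$$\theta\ln\frac{\theta}{\lambda}+(1-\theta)\ln\frac{1-\theta}{1-\lambda}=\ln\frac1\tau .\tag{2}$$

The root exists and is unique, because the left side increases from $0$ to $\ln(1/\lambda)$ on this interval. Define

$$q=1-\theta,\qquad h=\ln\frac{\theta\mu}{\lambda q}>0,\qquad \Lambda(w)=qw+\frac{\ln w}{2h}.$$

We first state the limit that applies to all mechanisms, including those that use more than the three counts.

**Theorem 1.** *Let beliefs be as in Section 3.1, and let $\tau>\lambda$. There is a constant $C_1=C_1(\lambda,b)$ with the following property. For all $N\ge G\ge1$ and $w\ge1$, every $b$-lenient incentive-compatible mechanism pays a positive reward on some outcome with $N_w=w$ and at least $\Lambda(w)-C_1$ wrong items.*

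The proof is in the appendix.

Our mechanism reaches this limit by means of a soft gate on the number of wrong items. Let $M$ be the density of the sum of three independent uniform variables on $[0,1]$, and set

$$\Phi(z)=\frac1Z\int_{-\infty}^{z}e^{hv}M(v)\,dv,\qquad Z=\int_0^3e^{hv}M(v)\,dv .$$

The function $\Phi$ is continuous and nondecreasing. It equals $0$ for $z\le0$ and $1$ for $z\ge3$. Further, put

$$\rho=\frac{\tau-\lambda}{\mu}\in(0,1),\qquad \gamma(x)=\frac{1+\rho^x}{2},\qquad B_k(x)=\binom kx\mu^x\lambda^{k-x},$$

$$Q(k,\ell)=\sum_{x=0}^kB_k(x)\,\gamma(x)\,\Phi(\ell-x).$$

---

**Algorithm 1** Cutoff mechanism for listing item tasks.

**Input:** the counts $N_c,N_w,N_g$; the parameters $\alpha,\lambda,b$; an arbitrarily small $\eta\in(0,\lambda]$

**Output:** the reward $R$

1: Set $\ell_1=3$. For $w=1,2,\dots,N_w-1$, let $\ell_{w+1}$ be the least $\ell\in[\ell_w,\ell_w+1]$ such that
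$$Q(k+1,\ell)\ge\tau\,Q(k,\ell_w)\quad\text{for all }k=0,\dots,w.\tag{3}$$

2: Define
$$\varphi(c,x)=\begin{cases}\gamma(x)\,\Phi(\ell_{c+x}-x),&c\ge1,\\ 0,&c=0,\ x\ge1,\\ \eta,&c=x=0.\end{cases}$$

3: **return** $R=\alpha\,b^{\,N_g-N_c}\,\varphi(N_c,\,N_w-N_c)$

---

The sequence $(\ell_w)$ depends only on $\lambda$ and $b$, so it can be tabulated in advance. Section 4.1 shows that it is well defined.

The parameter $\eta$ gives a small reward for a blank submission. Some such reward is forced by Definitions 1 and 2, since a worker who knows nothing must strictly prefer silence to guessing.

As an example, take $\lambda=0.2$ and $b=0$. Then $\theta=1/2$ and $h=\ln4$, and the best possible cutoff is $w/2+\frac14\log_2w+O(1)$ wrong items. For $b=0$ and $\lambda=0.1,\,0.3,\,0.4$, Eq. (2) gives $\theta\approx0.26,\,0.71,\,0.88$. For $\lambda=0.3$ and $b=1/(2-\lambda)$, the leniency noted above for (1), it gives $\theta\approx0.55$.

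## 4. Proof for the incentive mechanism

**Theorem 2.** *Let beliefs be as in Section 3.1, and let $\tau>\lambda$. For all $N\ge G\ge1$, Algorithm 1 is $b$-lenient and incentive-compatible, and it satisfies the no free lunch criterion. Moreover, there is a constant $C_2=C_2(\lambda,b)$ such that the reward is zero whenever $N_w\ge1$ and*

$$N_w-N_c\ \ge\ \Lambda(N_w)+C_2 .$$

Together with Theorem 1, this identifies the precision that a requester can demand.

**Corollary 1.** *Under the same assumptions, let $\beta\in(0,1)$. There is a $b$-lenient incentive-compatible mechanism that pays zero to all sufficiently long lists with $N_c/N_w\le\beta$ if and only if $\beta<\theta$.*

**Proof.** If $\beta<\theta$, then $(1-\beta)w\ge\Lambda(w)+C_2$ for large $w$, and Theorem 2 applies. If $\beta\ge\theta$, then $\Lambda(w)-C_1>(1-\beta)w$ for large $w$, and Theorem 1 applies. □

The rest of this section proves Theorem 2.

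### 4.1. Expected reward

Since $B_{k+1}(x)=\lambda B_k(x)+\mu B_k(x-1)$, we have

$$Q(k+1,\ell')-\tau Q(k,\ell)=\sum_{x\ge0}B_k(x)D(x),\tag{4}$$

where

$$D(x)=\lambda\gamma(x)\Phi(\ell'-x)+\mu\gamma(x+1)\Phi(\ell'-x-1)-\tau\gamma(x)\Phi(\ell-x).$$

The identity $\lambda+\mu\rho=\tau$ gives $\lambda\gamma(x)+\mu\gamma(x+1)-\tau\gamma(x)=(1-\tau)/2$. For $\ell'=\ell+1$ it follows that $D(x)\ge\Phi(\ell-x)(1-\tau)/2\ge0$. Hence $\ell_w+1$ satisfies (3). As $Q$ is continuous and nondecreasing in $\ell$, the least solution in line 1 exists.

We have $3\le\ell_w\le\ell_{w+1}\le\ell_w+1$, and $\gamma$ is strictly decreasing with $\gamma(0)=1$. This gives three properties.

- **(P1)** $0\le\varphi\le1$, and $\varphi(c,0)=1$ for $c\ge1$.
- **(P2)** $\varphi(c+1,x)\ge\varphi(c,x)$.
- **(P3)** $\varphi(c,x+1)\le\varphi(c,x)$, with strict inequality when $\varphi(c,x)>0$.

By (P1), the reward lies in $[0,\alpha]$ and the mechanism is $b$-lenient.

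Now fix the set of gold standard questions. Let $A$ be the set of their items with $p_i>0$, and let $H$ be the number of their correct answers that the worker cannot name. For a list $S$ of items of these questions, put $W(S)=\mathbb E\,\varphi(C,X)$, where $C$ and $X$ count the correct and wrong items of $S$. By independence, the expected reward is

$$E_G(S)=\alpha\,\mathbb E[b^H]\;W(S)\prod_{i\in A\setminus S}(1-p_i+p_ib).\tag{5}$$

Our assumptions give $\mathbb E[b^H]>0$. The overall expected reward $E_N$ is the average of $E_G$ over the $\binom NG$ possible gold sets.

### 4.2. Proof for incentive compatibility

**Lemma 1.** *Consider $w\ge0$ items that are correct independently with probabilities in $[\lambda,1]$. Let $C$ and $X$ count the correct and wrong ones, and put*

$$W=\mathbb E\varphi(C,X),\qquad W_1=\mathbb E\varphi(C+1,X),\qquad W_0=\mathbb E\varphi(C,X+1).$$

*Then $W>0$, $\;W_1\ge W>W_0$, and $\lambda W_1+\mu W_0\ge\tau W$.*

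**Proof.** The event $X=0$ has positive probability and $\varphi(w,0)>0$. With (P2) and (P3), this gives the first two claims. For $w=0$, the last claim reads $\lambda\ge\tau\eta$, which is true.

Let $w\ge1$. The quantity $\lambda W_1+\mu W_0-\tau W$ is affine in each of the $w$ probabilities. We may therefore assume that $k$ of them equal $\lambda$ and the others equal $1$, for some $0\le k\le w$. Then $X$ has law $B_k$ and $C=w-X$.

Put $\tilde\varphi(c,x)=\gamma(x)\Phi(\ell_{c+x}-x)$ for $c+x\ge1$, and replace $\varphi$ by $\tilde\varphi$ in

$$\lambda\varphi(C+1,X)+\mu\varphi(C,X+1)-\tau\varphi(C,X).$$

Nothing changes when $C\ge1$. When $C=0$, the replacement adds $\mu\tilde\varphi(0,w+1)-\tau\tilde\varphi(0,w)$. This is at most zero, because $\mu\le\tau$ and $\tilde\varphi(0,w+1)\le\tilde\varphi(0,w)$.

After the replacement, the expectation is $Q(k+1,\ell_{w+1})-\tau Q(k,\ell_w)$, which is nonnegative by (3). □

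We treat a fixed gold set first and a random gold set last.

(1) *The worker omits items.* Let $S\subsetneq A$ and $i\in A\setminus S$. Apply Lemma 1 to $S$. Since $p_i>\lambda$ and $\tau=1-\lambda(1-b)$,

$$W(S\cup\{i\})=p_iW_1+(1-p_i)W_0\ \ge\ \tau W(S)\ >\ (1-p_i+p_ib)\,W(S).$$

By (5), adding $i$ does not decrease $E_G$. The increase is strict when $S\cup\{i\}=A$, because the remaining product in (5) is then empty. Adding the omitted items one at a time gives $E_G(S)<E_G(A)$.

(2) *The worker lists items of zero confidence.* Let $S\not\subseteq A$. The items outside $A$ are surely wrong, so (P3) and Lemma 1 give $W(S)<W(S\cap A)$. The product in (5) is the same for $S$ and $S\cap A$.

If $S\cap A=A$, this yields $E_G(S)<E_G(A)$. Otherwise, $E_G(S)\le E_G(S\cap A)<E_G(A)$ by case (1).

(3) *The gold set is random.* By cases (1) and (2), the truthful response maximizes $E_G$ for every gold set. Any other response differs from it on some question, and is strictly worse for every gold set containing that question. Hence the truthful response is the unique maximizer of $E_N$.

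### 4.3. Proof for no free lunch criterion and the cutoff

Definition 2 holds by line 2 of the algorithm. The reward is also zero whenever $x\ge\ell_{N_w}$. It remains to show that $\ell_w\le\Lambda(w)+C_2$. We do so by comparing $(\ell_w)$ with the explicit sequence

$$\bar\ell_n=\Lambda(n)-n^{-1/2}.$$

Let $P_k(x)=\binom kxq^x\theta^{k-x}$. Eq. (2) and the definition of $h$ give

$$\lambda=\tau\theta e^{-hq},\qquad \mu=\tau qe^{h\theta},\qquad\text{and hence}\qquad B_k(x)=\tau^ke^{h(x-qk)}P_k(x).\tag{6}$$

**Lemma 2.** *There is an integer $t=t(\lambda,b)$ such that*

$$Q(k+1,\bar\ell_{n+1})\ge\tau\,Q(k,\bar\ell_n)\qquad\text{for all } n>t \text{ and all } 0\le k\le n .$$

The main point is uniformity in $k$. We reduce the $n+1$ inequalities to six, and then estimate those six.

**Proof.** Throughout, $n$ is large and the implied constants depend only on $\lambda$ and $b$. Write $\ell=\bar\ell_n$ and $\ell'=\bar\ell_{n+1}=\ell+q+\varepsilon$, where

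$$\varepsilon=\frac1{2hn}+\frac12n^{-3/2}+O(n^{-2}).\tag{7}$$

In particular, $0<q+\varepsilon<1$. Put $m=\lfloor\ell\rfloor+2$ and $s=m-\ell\in(1,2]$. Then $6\le m\le n$.

*Step 1: reduction to six inequalities.* The function $D$ in (4) equals $(D_1+D_\rho)/2$, where

$$D_r(x)=r^x\big[\lambda\Phi(\ell'-x)+\mu r\,\Phi(\ell'-x-1)-\tau\Phi(\ell-x)\big].$$

For $x\ge m$, all three values of $\Phi$ are $0$, so $D(x)=0$. For $x\le m-6$, all three are $1$, so $D_1(x)=1-\tau>0$ and $D_\rho(x)=0$.

Write $k=n-a$ with $0\le a\le n$. For $0\le x\le n$ and $j\ge0$ we have

$$B_{n-a}(x)=B_n(x)\,\frac{\binom{n-x}{a}}{\binom na\lambda^a},\qquad \binom{n-m+j}{a}=\sum_{i=0}^a\binom{n-m}{a-i}\binom ji ,$$

the second identity being Vandermonde's. Substituting $x=m-j$ shows that (4) is a nonnegative combination of the numbers

$$S_i=\sum_{j=0}^mB_n(m-j)\,D(m-j)\binom ji,\qquad i\ge0 .$$

These numbers do not depend on $k$. For $i\ge6$, only the terms with $j\ge6$ survive, so $S_i\ge0$. It suffices to prove $S_i>0$ for $0\le i\le5$.

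*Step 2: expansion of $S_i$.* Put $\psi(z)=e^{-hz}\Phi(z)$ and $r_j=P_n(m-j)/P_n(m)$. By (6),

$$B_n(m-j)=B_n(m)\,e^{-hj}r_j,\qquad D_1(m-j)=\tau e^{h(j-s)}d_j,$$

where, for every integer $j$,

$$d_j=e^{h\varepsilon}\big[\theta\,\psi(j-s+q+\varepsilon)+q\,\psi(j-s-\theta+\varepsilon)\big]-\psi(j-s).$$

Note that $d_j=0$ for $j\le0$ and $|d_j|=O(e^{-hj})$ for $j>0$.

The ratios $r_j$ are given by

$$r_j=\prod_{u=0}^{j-1}\frac{(m-u)\,\theta}{(n-m+u+1)\,q}.$$

Put $K=m-qn-q+\frac12$, so that $K=(\ln n)/(2h)+O(1)$. For $u\le\ln^2n$, the logarithm of the factor with index $u$ is

$$\frac{K-\frac12-u}{q\theta n}+O\!\left(\frac{\ln^4n}{n^2}\right).$$

Summing over $u$ and exponentiating gives

$$r_j=1+\frac{Kj-j^2/2}{q\theta n}+O(n^{-7/4})\qquad(0\le j\le\ln^2n).\tag{8}$$

For $j>\ln^2n$, we use $r_j\le1/P_n(m)=O(\sqrt n)$. This bound follows from Stirling's formula, since $|m-qn|=O(\ln n)$. Because $|d_j|=O(e^{-hj})$, the terms with $j>\ln^2n$ contribute $O(n^{-2})$ to $\sum_jr_jd_j\binom ji$. The same is true when $r_j$ is replaced by the polynomial in (8).

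The part $D_\rho$ involves only $j\le5$, so it contributes $O(\rho^m)B_n(m)$ to $S_i$. This is exponentially small relative to $B_n(m)$.

Set $\kappa=1/(hZ)$ and $g_i(j)=\binom ji$. For a polynomial $g$, define $L(g)=\kappa^{-1}\sum_jg(j)d_j$. We have shown that, for $0\le i\le5$,

$$T_i:=\frac{2e^{hs}S_i}{\kappa\tau B_n(m)}=L(g_i)+\frac{K\,L(jg_i)-\frac12L(j^2g_i)}{q\theta n}+O(n^{-7/4}).\tag{9}$$

*Step 3: evaluation of $L$.* Let $\xi$ be exponential with rate $h$, and let $U_1,U_2$ be uniform on $[0,1]$, all independent. The definitions of $\Phi$ and $M$ give

$$\psi(z)=\kappa\,\mathbb E\,M(z-\xi),\qquad M(j-v)=\Pr\big(\lceil v+U_1+U_2\rceil=j\big).$$

Therefore $\sum_jg(j)\psi(j-v)=\kappa\,g^*(v)$, where

$$g^*(v)=\mathbb E\,g\big(\lceil v+\xi+U_1+U_2\rceil\big).$$

For a continuous function $F$, the derivative of $\mathbb E F(v+U_1)$ is $F(v+1)-F(v)$. Applying this twice gives

$$(g^*)''(v)=\mathbb E\,\Delta^2g\big(\lceil v+\xi\rceil\big),\qquad\text{where }\Delta g(j)=g(j+1)-g(j).\tag{10}$$

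For each fixed polynomial $g$, uniformly in $s\in(1,2]$,

$$\begin{aligned}L(g)&=e^{h\varepsilon}\big[\theta g^*(s-q-\varepsilon)+qg^*(s+\theta-\varepsilon)\big]-g^*(s)\\&=\theta g^*(s-q)+qg^*(s+\theta)-g^*(s)+O(1/n).\end{aligned}\tag{11}$$

In particular, $L(g)=O(1)$. A displacement that equals $-q$ with probability $\theta$ and $\theta$ with probability $q$ has mean $0$ and variance $q\theta$. Hence (7), (10) and (11) give

$$L(1)=e^{h\varepsilon}-1=\frac1{2n}+\frac h2n^{-3/2}+O(n^{-2}),\qquad L(j)=O(1/n),\qquad L(j^2)=q\theta+O(1/n).$$

For $2\le i\le5$, we have $\Delta^2g_i(j)=\binom j{i-2}$, which is nonnegative for $j\ge0$ and at least $1$ for $j\ge3$. So $(g_i^*)''(v)\ge\Pr(\xi\ge3)=e^{-3h}$ for $v\ge0$. Since $s-q>0$, Taylor's theorem and (11) yield

$$L(g_i)\ge\tfrac12q\theta e^{-3h}-O(1/n).$$

*Step 4: signs.* Substituting these values into (9) gives

$$T_0=\Big(\frac1{2n}+\frac h2n^{-3/2}\Big)-\frac1{2n}+O(n^{-7/4}),\qquad T_1=\frac{\ln n}{2hn}+O\Big(\frac1n\Big),$$

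$$T_i\ge\tfrac12q\theta e^{-3h}-O\Big(\frac{\ln n}{n}\Big)\qquad(2\le i\le5).$$

All six numbers are positive for large $n$. □

Enlarge $t$ so that $\bar\ell_{t+1}\ge3$. We claim that $\ell_w\le\bar\ell_{w+t}$ for all $w\ge1$.

This holds for $w=1$. If it holds for $w$, then Lemma 2 and the monotonicity of $Q$ give

$$Q(k+1,\bar\ell_{w+t+1})\ \ge\ \tau Q(k,\bar\ell_{w+t})\ \ge\ \tau Q(k,\ell_w)\qquad(0\le k\le w).$$

So $\bar\ell_{w+t+1}$ satisfies (3), and it is at least $\ell_w$. If it is at most $\ell_w+1$, then $\ell_{w+1}\le\bar\ell_{w+t+1}$ by minimality. If it is larger, the same inequality is immediate. This proves the claim.

Consequently,

$$\ell_w\le\Lambda(w+t)\le\Lambda(w)+qt+\frac{\ln(1+t)}{2h},$$

which completes the proof of Theorem 2. □

**Remark 1.** If $\tau\le\lambda$, take $\varphi(c,x)=\mathbf 1\{x=0\}$ for $c\ge1$, and keep the values for $c=0$. Properties (P1)–(P3) hold. Lemma 1 also holds, since $W_1=W$ and $W_0=0$ for $w\ge1$. By Section 4.2 this mechanism is incentive-compatible. It pays nothing after a single wrong item, which is the best possible cutoff.

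**Remark 2.** For $b>0$, Algorithm 1 is also incentive-compatible if the worker treats $N_g$ as a constant, as in the proof in [1]. The reward is then proportional to $b^{-N_c}\varphi$. In the expected reward of a list $S\subseteq A$, the factor $b^{-N_c}$ produces a positive prefactor and raises each confidence $p_j$ to $p_j/(p_j+b(1-p_j))$. Lemma 1, applied to the raised confidences, gives

$$p_iW_1/b+(1-p_i)W_0\ \ge\ \tau W+p_i(1-b)W\ >\ W .$$

So adding an item $i\in A\setminus S$ is strictly profitable. Items outside $A$ are strictly harmful by (P3). Theorem 1 is not claimed under this convention.

## 5. Dependent beliefs

In this section the worker's belief is an arbitrary distribution of the set of correct items. It is supported on subsets of a finite set of items, each of which has marginal probability greater than $\lambda$. There are no answers that she cannot name. Put

$$\sigma=\frac{1-2\lambda}{1-\lambda}.$$

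**Theorem 3.** *Let $\lambda<1/2$ and $N\ge G\ge1$, and let beliefs be as just described.*

*(a) For every $w\ge2$, every $0$-lenient incentive-compatible mechanism pays at least $\sigma\alpha$ on some outcome with $N_w=w$ and $N_c=1$.*

*(b) Let $\eta\in(0,\lambda]$. Consider the mechanism that pays*

$$\alpha\Big(\sigma+(1-\sigma)\frac{N_c}{N_w}\Big)\quad\text{if }N_c=N_g\ge1,$$

*pays $\alpha\eta$ if $N_w=N_g=0$, and pays zero otherwise. It is $0$-lenient and incentive-compatible, and it satisfies the no free lunch criterion.*

Thus $\sigma\alpha$ is the least possible limiting reward as precision tends to zero. It is smaller than $(1-\lambda)\alpha$, which (1) always pays to a list containing all of the $N_g\ge1$ correct answers.

**Proof.** Normalize $\alpha=1$.

(a) Fix $w$ items of the first question, and take $\lambda'\in(\lambda,1)$. Suppose the worker believes that all $w$ items are correct with probability $\lambda'$, and that otherwise only the first is correct. She is sure that the other questions have no correct answers.

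Compare listing all $w$ items with listing only the first. The two responses earn the same unless the first question is gold, so condition on that event. Let $\bar R$ be the reward for the long list when only the first item is correct, averaged over the gold sets. Incentive compatibility gives $\lambda'+(1-\lambda')\bar R\ge1-\lambda'$. Since $\bar R$ does not depend on $\lambda'$, letting $\lambda'\downarrow\lambda$ gives $\bar R\ge\sigma$.

(b) Only incentive compatibility needs proof. As in Section 4.2, it suffices to fix the gold set. Let $A$ be as in Section 4.1, and let $T\subseteq A$ be the random set of correct items. If $A=\emptyset$, only the blank list is rewarded.

Otherwise put $m=|A|$. Then

$$E_G(A)=\sigma\Pr(T\neq\emptyset)+(1-\sigma)\frac{\mathbb E|T|}{m}>\lambda\ge\eta ,$$

so the blank list is strictly worse than $A$.

Let $\emptyset\ne S\subsetneq A$, and put $s=|S|$ and $u=\mathbb E\big[|T|\,\mathbf 1\{T\subseteq S\}\big]/s$. Then

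$$E_G(S)=\sigma\Pr(\emptyset\ne T\subseteq S)+(1-\sigma)u .$$

We have $\Pr(T\not\subseteq S)>\lambda$, so $u<1-\lambda$. Also $\mathbb E|T|\ge su+\lambda(m-s)$. Hence

$$E_G(A)-E_G(S)\ \ge\ \sigma\Pr(T\not\subseteq S)+(1-\sigma)\frac{m-s}{m}(\lambda-u)\ >\ \sigma\lambda-(1-\sigma)(1-2\lambda)=0 .$$

Finally, adding items outside $A$ to a list never raises the reward, and it strictly lowers every positive reward. So every list that is not contained in $A$ is strictly worse than $A$ as well. □

## 6. Related work

The closest work is that of Wang and Dang [1]. We take from it the listing item task, the independent coarse beliefs and the two basic criteria. Theorem 2 strengthens its main theorem by extending zero pay from lists of precision $0$ to long lists of any fixed precision below $\theta$. Theorem 1 answers its optimality question when mechanisms are compared by their cutoff.

Shah, Zhou and Peres [2] introduced the coarse belief assumption for approval voting with one correct option. They showed that a reward which shrinks by a fixed factor for each additional option pays the least to a worker who selects everything. The geometric factors $b^y$ and $\rho^x$ in Algorithm 1 follow that idea. In their setting the least such reward is positive, whereas for independent items we obtain exactly zero.

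Shah and Zhou [3] introduced the no free lunch axiom. For a fixed number of gold questions that may be skipped, they showed that it singles out the double-or-nothing mechanism. The mechanism of Remark 1 has that form. The direct adaptation of their mechanism to lists pays $\alpha\lambda^{y}\mathbf 1\{x=0\}$, and it would be incentive-compatible if $N_g$ were a constant. However, an omitted item lowers this reward only when the item is correct. A worker therefore lists an item only if $p_i\ge1-p_i+p_i\lambda$, that is, $p_i\ge1/(2-\lambda)$, and this bound exceeds $\lambda$. Theorem 1 shows that no other mechanism avoids the problem when $\tau>\lambda$.

Some strengthenings of the no free lunch axiom are known to be impossible in other crowdsourcing models [3,4]. Hartline, Shan, Li and Wu [5] use truncated and threshold scoring rules to encourage costly effort on many tasks under a budget. Their objective differs from ours, which is to enlarge the region of zero reward while eliciting the exact set of plausible items.

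Two tools in our proofs are classical. The change of measure (6), and the factor $k^{-1/2}$ responsible for the logarithmic term, are those of sharp large deviation estimates [6]. The use of B-splines, such as $M$, to smooth functions on a lattice goes back to Schoenberg [7].

## 7. Conclusions and future work

For independent coarse beliefs, we determined, up to a constant number of items, how many errors a $b$-lenient incentive-compatible mechanism must tolerate. We also gave a mechanism that attains this bound. For dependent beliefs over nameable answers and $\lambda<1/2$, we determined the least limiting reward for padding among $0$-lenient mechanisms.

The results have limits. We have not evaluated $C_1$ and $C_2$, so the cutoff guarantee concerns workers who list many items over all gold standard questions together. A high cutoff also has a cost: an honest worker with many items whose confidences lie well below $\theta$ will usually be paid nothing, under our mechanism or any other with the same cutoff. Increasing $b$ lowers $\theta$ toward $\lambda$ and reduces this effect. Determining the exact additive constant, and testing the mechanism with real workers, are left for future work.

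## Appendix

**Proof of Theorem 1.** Fix $w\ge2$ and put $k=w-1$. Fix $w$ items of the first question, and take $\lambda'\in(\lambda,1)$. Suppose the worker is sure of the first item and has confidence $\lambda'$ in each of the other $k$, independently. She is sure that there are no other correct answers to any question.

Compare the truthful list with the list that contains only the first item. The two responses earn the same unless the first question is gold, so condition on that event.

Among the outcomes that the truthful list can produce, let $d$ be the largest number of wrong items for which the reward is positive. This number exists because a perfect list earns $\alpha$, and it does not depend on $\lambda'$. The truthful list earns at most $\alpha\Pr(\mathrm{Bin}(k,1-\lambda')\le d)$ in expectation.

The short list has no wrong item, and it misses $Y\sim\mathrm{Bin}(k,\lambda')$ answers. By $b$-leniency it earns at least $\alpha\,\mathbb E\,b^Y=\alpha(1-\lambda'+\lambda'b)^k$ in expectation.

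Applying incentive compatibility and letting $\lambda'\downarrow\lambda$, we obtain

$$\sum_{x\le d}B_k(x)\ \ge\ \tau^k .$$

By Stirling's formula, $\max_xP_k(x)\le c_0/\sqrt k$ for a constant $c_0=c_0(q)$. Together with (6), this gives

$$1\ \le\ \sum_{x\le d}e^{h(x-qk)}P_k(x)\ \le\ \frac{c_0}{\sqrt k}\cdot\frac{e^{h(d-qk)}}{1-e^{-h}} .$$

Taking logarithms yields

$$d\ \ge\ qk+\frac{\ln k}{2h}-\frac1h\ln\frac{c_0}{1-e^{-h}}\ \ge\ \Lambda(w)-C_1$$

for a constant $C_1$ that depends only on $\lambda$ and $b$. Taking $C_1\ge q$ also covers $w=1$, where a perfect list is the required outcome. □
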